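# SEMIPARAMETRIC MODEL SELECTION WITH ACCURATE BLACK-BOX SMOOTHERS AND NO SAMPLE SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ estimation in semiparametric models usually requires the smoother to have low complexity, to be stable, or to be trained on a separate sample. We show that accuracy at the design points can replace all three requirements. Consider a partly linear model with a fixed number of sub-Gaussian predictors and i.i.d. errors that are independent of the predictors and have finite variance and Fisher information. If the fitting errors of two otherwise arbitrary smoothers tend to zero with product $o_P(n^{-1/2})$, then backfitting with rounded coefficients gives an asymptotically normal estimator and consistent variable selection. When the predictors have bounded means, the fitted curve also keeps any asymptotic loss efficiency that the smoother has with known coefficients. Finite Fisher information is necessary for this procedure. For general smooth orthogonal scores with a sub-Gaussian gradient, we add Gaussian noise to the fitted values and smooth again. This replaces cross-fitting, even under unknown dependence, if the first fit has error $o_P(n^{-1/4})$ and the smoother attains that rate at the true function in Gaussian noise. One refit suffices under a tail or uniformity condition, and a search over refits is used otherwise. When dependence is allowed, no estimator can lower the exponent $1/4$.

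**Key words.** Cross-fitting, Fisher information, knot selection, model selection, partly linear model.

## 1 Introduction

A partly linear model keeps interpretable coefficients for the variables of interest and leaves the effect of the other variables to a smoother (cf. [1]–[3]). Consider observations

$$Y_i=X_i'\beta+g(T_i)+\varepsilon_i,\qquad X_i=h(T_i)+U_i,\qquad 1\le i\le n, \tag{1.1}$$

where $X_i\in R^p$, $p$ is fixed, the $T_i$ are nonrandom points of any space, and $h(T_i)=EX_i$. One would like to find the nonzero coordinates of $\beta$, to estimate them at the parametric rate, and to estimate $g$ as well as if $\beta$ were known.

Shi, Wang and Zheng in [4] studied for this purpose the criterion

$$AIC^*=n\log\hat\sigma^2+p(\lambda)\log n+2N,$$

where $p(\lambda)$ counts the selected predictors and $N$ counts the spline parameters. In their consistency theorem the knots come from the forward/backward search of [5]. The theorem assumes that redundant predictors change the number of selected knots and the residual sum of squares by only $o_P(\log n)$ (Assumptions 5 and 6 of [4]), and the support offered for this is numerical. Their efficiency theorem concerns a loss to which a penalty has been added. Results for other particular data-driven smoothers are given in [6] and [7].

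The difficulty behind these assumptions is general. A fit $\hat g$ computed from the sample may be correlated with the $U_i$, so that $n^{-1}\sum U_i\{\hat g(T_i)-g(T_i)\}$ is as large as the error of $\hat g$. There are three established remedies. The first restricts the complexity of the possible fits by empirical process conditions (see [8] and [9]). The second requires stability under the change of one observation (see [10] and [11]). The third is sample splitting or cross-fitting (see [12] and [13]). Of these, only the third treats the smoother as a black box, and its usual justification rests on independent folds.

In this paper we give two ways to use a black-box smoother on the whole sample.

1. Suppose that the errors are i.i.d., independent of the sub-Gaussian predictors, and have finite Fisher information. We smooth partial residuals formed with *rounded* coefficients. The troublesome term is then bounded by the error of the fit times the error of the coefficients, plus a negligible term. Iteration gives asymptotic normality and consistent selection under the product-rate condition familiar from cross-fitting.
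2. For a general smooth orthogonal score with a sub-Gaussian gradient, we add noise to the fitted values and smooth again. If both fits are accurate, the term becomes quadratic in the fitting error. The first fit may depend on the data in any way, and the observations need not be independent.

The first method reaches the goals of [4] for every sufficiently accurate knot search, with no stability assumption. It is a different procedure, and we make no claim about $AIC^*$ itself. Accuracy is always measured at the design points, so smoothers that interpolate the data are excluded.

The closest earlier idea is due to Shah and Peters [14], who observed that under conditional independence the residuals of two full-sample regressions can be used in a test. In (1.1) this covers one fit at the true $\beta$. Rounding a root-$n$ consistent estimator and appealing to contiguity is Le Cam's device (see [12] and [15]). Our inequality holds for rounded coefficients at every distance from $\beta$, where contiguity is unavailable. Bounding selection bias by added noise and a change of measure comes from adaptive data analysis (see [16] and [17]). Our point is that the accuracy of a fit already supplies the required divergence bound. Repeated fits to perturbed responses are used for a different purpose in [18].

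Section 2 states the results, Section 3 proves them, and Section 4 contains the proofs of the lemmas.

## 2 Main Results

Write (1.1) as $Y=X\beta+g+\varepsilon$ and $X=H+U$, where $g\in R^n$ and $H=EX$. Both $g$ and $H$ may change freely with $n$. We write $|\cdot|$ for the Euclidean norm in a fixed dimension, $\|\cdot\|$ for the Euclidean or Frobenius norm otherwise, and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. A dot denotes a derivative.

**Definition 1** A smoother is any Borel map $\mathcal A$ from response vectors to vectors of fitted values. It may depend on $n$ and on $T_1,\dots,T_n$.

All tuning, including any search for knots, is part of the map $\mathcal A$.

**Definition 2** A random matrix $M$ is $\varphi$-sub-Gaussian if $E\exp(w'Mv)\le\exp(\varphi\|w\|^2|v|^2)$ for all nonrandom vectors $w$ and $v$. A random vector is treated as a matrix with one column.

Independent centered sub-Gaussian rows have this property. So do bounded martingale differences, and centered Gaussian arrays whose covariance has bounded operator norm.

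**Assumption 1** $U$ is $\varphi$-sub-Gaussian for a fixed $\varphi$, $U'U/n$ converges in probability to a positive definite matrix $\Sigma$, and $\beta$ is bounded as $n\to\infty$.

**Assumption 2** The $\varepsilon_i$ are i.i.d. and independent of $X$, with mean zero and finite variance $\sigma^2$. They have a fixed absolutely continuous density $f$ with $I=\int\dot f^2/f<\infty$.

For $b\in R^p$ put

$$g_b=g+H(\beta-b),\qquad e_b=\mathcal A(Y-Xb)-g_b .$$

Thus $g_b$ is the mean of $Y-Xb$, and $e_b$ is the error made in smoothing it.

**Theorem 1** *Suppose that $U$ is $\varphi$-sub-Gaussian and Assumption 2 holds. Let $m_n=n^{-1}\sum_i\exp(|U_i|/\sqrt\varphi)$. For every smoother and every $x>0$, with probability at least $1-e^{-x}$,*

$$|U'e_b|^2\le16\varphi\|e_b\|^2\big\{(1+\varphi Im_n)\,n|b-\beta|^2+2p+x\big\}\quad\text{for all }b\in n^{-1/2}\mathbb Z^p. \tag{2.1}$$

*Moreover, $Em_n\le e^22^{p/2}$.*

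In particular, for any lattice-valued statistic $b$,

$$n^{-1}U'e_b=O_P\big\{\|e_b\|_n(|b-\beta|+n^{-1/2})\big\}.$$

A consistent smoother therefore makes backfitting a contraction, up to a small additive term, however discontinuous the smoother may be.

Let $\hat H$ be any estimator of $H$ computed from $X$ and the $T_i$, and put $\tilde X=X-\hat H$. Define

$$Z_b=\tilde Xb+Y-Xb-\mathcal A(Y-Xb),\qquad \Psi(b)=(\tilde X'\tilde X)^{-1}\tilde X'Z_b .$$

Start from $b_0=0$. For $t=1,\dots,J-1$, let $b_t$ be a point of $\delta_t\mathbb Z^p$ nearest to $\Psi(b_{t-1})$. Finally set

$$Z=Z_{b_{J-1}},\qquad \hat\beta=\Psi(b_{J-1}).$$

This takes $J$ calls of $\mathcal A$, each on all $n$ observations. Write $a_n=\|\hat H-H\|_n$.

**Assumption 3** One of (a) and (b) holds, and in either case $a_nr_n=o_P(n^{-1/2})$.

(a) $J=\lceil\log n\rceil$, $\delta_t=n^{-1/2}$, $r_n=\max_{t<J}\|e_{b_t}\|_n$, and $a_n+r_n=o_P(1)$.

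(b) $J\ge2$ is fixed and $\delta_t=n^{-1/2}\lceil n^{(J-t)/(2J)}\rceil$. The $r_n$ are numbers such that $\|e_b\|_n=O_P(r_n)$ along every bounded nonrandom sequence $b=b(n)$, and $a_n+r_n=o_P(n^{-1/(2J)})$.

**Theorem 2** *Under Assumptions 1–3,*

$$\hat\beta-\beta=(U'U)^{-1}U'\varepsilon+o_P(n^{-1/2}), \tag{2.2}$$

*and $\sqrt n(\hat\beta-\beta)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$.*

**Remark 1** Version (a) concerns the fits actually computed and allows one error to decrease arbitrarily slowly. Version (b) requires accuracy only at nonrandom $b$. With errors $o_P(n^{-1/4})$, two calls of $\mathcal A$ suffice.

For an example, let $T_i=i/n$ and let the errors be sub-Gaussian. Let $g$ and $h$ be Hölder functions with exponents $\alpha\le\gamma$, neither exceeding the spline order, and take $k\asymp n^{1/(2\alpha+1)}$. Let $\mathcal A$ be *any* search that returns a spline with at most $2k$ knots among the $T_i$ and fits the data at least as well as least squares with $k$ equally spaced knots. Treat the columns of $X$ likewise, with $\gamma$ in place of $\alpha$. The usual least squares inequality and a union bound give

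$$r_n^2=O(n^{-2\alpha/(2\alpha+1)}\log n),\qquad a_n^2=O_P(n^{-2\gamma/(2\gamma+1)}\log n).$$

Hence Assumption 3(b) holds for large $J$ whenever $\alpha\gamma>1/4$. A direct union bound for $U'e_b$ would need $k\log n=o(\sqrt n)$, that is, $\alpha>1/2$.

We turn to selection. For $\lambda\subset\{1,\dots,p\}$, let $\hat\beta(\lambda)$ minimize $\|Z-\tilde Xb\|_n^2$ over the vectors $b$ supported on $\lambda$, and let $\hat\sigma^2(\lambda)$ be the minimum. Let $\hat\lambda$ minimize

$$BIC(\lambda)=n\log\hat\sigma^2(\lambda)+p(\lambda)\log n. \tag{2.3}$$

Round $\hat\beta(\hat\lambda)$ to a nearest point $\hat b$ of $n^{-1/2}\mathbb Z^p$, and put $\hat g=\mathcal A(Y-X\hat b)$.

**Theorem 3** *Suppose that Assumptions 1–3 hold and that $\beta$ is fixed, with support $\lambda_0$.*

(i) *$P(\hat\lambda=\lambda_0)\to1$. The coordinates in $\lambda_0$ of $\sqrt n\{\hat\beta(\hat\lambda)-\beta\}$ converge in distribution to $N(0,\sigma^2\Sigma_0^{-1})$, where $\Sigma_0$ is the corresponding block of $\Sigma$.*

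(ii) *Suppose also that the rows of $H$ are uniformly bounded. For any Borel sets $B_n$,*

$$P\{\mathcal A(g+\varepsilon)\in B_n\}\to0\quad\text{implies}\quad P(\hat g\in B_n)\to0 .$$

*In particular, if $L_n$ are numbers with $nL_n\to\infty$ and $\|\mathcal A(g+\varepsilon)-g\|_n^2/L_n\to1$ in probability, then*

$$\|X\hat\beta(\hat\lambda)+\hat g-X\beta-g\|_n^2/L_n\to1\quad\text{in probability.}$$

One may take for $L_n$ the smallest risk among the candidate knot sets when $\beta$ is known. A knot selector that is efficient in that problem and satisfies Assumption 3 is then efficient in (1.1), in the unpenalized loss, while the predictors are selected consistently.

**Remark 2** Rounding cannot be omitted. Let the $X_i$ be independent random signs, let the errors be normal, and let $g=H=\hat H=0$. Put $\mathcal A(w)=n^{-1/3}v$ if $v$ is the only sign vector with $v_1=1$ orthogonal to $w$, and put $\mathcal A(w)=0$ otherwise. Then $e_b=0$ almost surely for each nonrandom $b$. However, $Y-X\Psi(0)$ is orthogonal to $X$, so $|\Psi(\Psi(0))-\Psi(0)|=n^{-1/3}$ almost surely.

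Nor can independence in Theorem 1 be weakened to $E(\varepsilon\mid X)=0$. With the same design, let $|\varepsilon_i|\le1$ when $X_i=1$ and $|\varepsilon_i|\ge5$ when $X_i=-1$. For $|b-\beta|\le1$, a smoother can read $X$ from $Y-Xb$ and return $n^{-1/3}X$.

Our second method covers such errors, as well as models other than (1.1). Let $\eta=(\eta_1',\dots,\eta_n')'$ collect the true values of a nuisance function at the design points. Each $\eta_i$ lies in a set $\mathcal C\subset R^q$, with $q$ fixed. Let $\psi_i(u)$ be a coordinate of the $i$th estimating function, evaluated at the true target parameter and at the nuisance value $u$.

**Assumption 4** There are a constant $L$ and functions $V_i$ of the data such that

$$|\psi_i(u)-\psi_i(\eta_i)-V_i'(u-\eta_i)|\le L|u-\eta_i|^2\quad\text{for all }u\in\mathcal C,$$

and $V=(V_1',\dots,V_n')'$ is $\varphi$-sub-Gaussian.

This implies $EV_i=0$, which is Neyman orthogonality given the design. An example is the doubly robust score for an average treatment effect (cf. [13]), with independent observations, bounded outcomes, and $\mathcal C$ a bounded box on which propensities stay away from 0 and 1.

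Let $\hat\eta\in R^{nq}$ be *any* function of the data, and let $\mathcal A:R^{nq}\to\mathcal C^n$ be a smoother. Fix $s>0$ and draw independent standard normal vectors $\xi_1,\xi_2,\dots$, independently of the data. Define

$$\tilde\eta_j=\mathcal A(\hat\eta+s\xi_j),\qquad \Gamma(j)=\|\tilde\eta_j-\hat\eta\|^2+s^2\log j,\qquad R_j=\sum_{i=1}^n\{\psi_i(\tilde\eta_{ji})-\psi_i(\eta_i)\}.$$

The criterion $\Gamma$ is observable and tends to infinity with $j$. Let $\hat\jmath$ be its smallest minimizer. The quantity $R_j$ is the remainder that cross-fitting is designed to control.

**Assumption 5** For some numbers $\rho_n\ge n^{-1/2}$,

$$\|\hat\eta-\eta\|_n=O_P(\rho_n)\quad\text{and}\quad P\{\|\mathcal A(\eta+s\xi_1)-\eta\|_n\le\rho_n\}\ge1/2 .$$

**Theorem 4** *Suppose that Assumption 4 holds.*

(i) *There is a constant $C$, depending only on $\varphi$, $L$ and $s$, such that for every $x>0$, with probability at least $1-e^{-x}$,*

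$$|R_j|\le C\{\|\hat\eta-\eta\|^2+\Gamma(j)+1+x\}\quad\text{for all }j\ge1 .$$

(ii) *If Assumption 5 also holds, then for $j=\hat\jmath$,*

$$\|\tilde\eta_j-\eta\|_n=O_P(\rho_n),\qquad R_j/n=O_P(\rho_n^2). \tag{2.4}$$

(iii) *Under Assumption 5, (2.4) holds with $j=1$ in each of the following cases.*

- *There is a constant $c$ such that $P\{\|\mathcal A(\eta+s\xi_1)-\eta\|^2>n\rho_n^2+cx\}\le e^{-x}$ for all $x>0$.*
- *There are nonrandom sets $\mathcal G_n$ with $P(\hat\eta\in\mathcal G_n)\to1$ and $\sup_{u\in\mathcal G_n}P\{\|\mathcal A(u+s\xi_1)-u\|_n>\rho_n\}\to0$.*

Thus $R_j=o_P(\sqrt n)$ in (2.4) when $\rho_n=o(n^{-1/4})$. Part (ii) requires the smoother to be accurate only at the true $\eta$, but finding $\hat\jmath$ may take a number of calls exponential in $n\rho_n^2$. Part (iii) requires one call.

**Corollary** *In model (1.1), suppose that Assumption 1 holds, $\varepsilon$ is $\varphi$-sub-Gaussian, $\|\varepsilon\|_n^2\to\sigma^2>0$ in probability, and $U'\varepsilon=O_P(\sqrt n)$. Let $\eta_i=(EY_i,EX_i')'$ and $\mathcal C=R^{p+1}$, and let Assumption 5 hold with $\rho_n\to0$. Obtain $Z$ and $\tilde X$ by subtracting the components of $\tilde\eta_{\hat\jmath}$ from $Y$ and $X$. Then the least squares coefficient $\tilde\beta$ of $Z$ on $\tilde X$ satisfies*

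$$\tilde\beta-\beta=(U'U)^{-1}U'\varepsilon+O_P(\rho_n^2)+o_P(n^{-1/2}).$$

*If $\beta$ is fixed and $\rho_n=o(n^{-1/4})$, then (2.3) selects its support with probability tending to one. In the cases of Theorem 4(iii), $\tilde\eta_1$ may be used instead.*

**Remark 3** Cross-fitting can fail under the dependence allowed here. Take $p=1$, $\beta=1$ and $g=H=\hat H=0$. Suppose that each unit $i$ has a partner $i^*$ in another fold with $X_{i^*}=X_i$. The out-of-fold fit $n^{-1/3}Y_{i^*}$ of $EY_i$ has error $O_P(n^{-1/3})$. Yet regressing the resulting residuals on $X$ gives $1-n^{-1/3}+O_P(n^{-1/2})$.

The last theorem shows that finite Fisher information in Theorem 2 and the exponent $1/4$ in the Corollary are both needed.

**Theorem 5** (i) *Take any error law with mean zero and finite positive variance that does not have an absolutely continuous density with finite Fisher information. Let the $X_i$ be independent random signs, independent of the i.i.d. errors, and let $g=H=\hat H=0$. For every positive sequence $\beta=\beta_n\to0$, however slow, there is a smoother satisfying Assumption 3 in version (a) for which*

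$$\liminf_{n\to\infty} P(|\hat\beta|\le n^{-1/2})>0 .$$

(ii) *Let $\ell=\ell_n\to\infty$ divide $n$. There is a family of Gaussian models satisfying the conditions of the Corollary, with common constants, common $\hat\eta$ and $\mathcal A$, and $\rho_n^2\asymp1/\ell$, that has the following property. Every estimator of $\beta$ has error at least $1/(2\ell+2)$ with probability at least $1/2$ under some member of the family.*

## 3 Proof of Theorems

We use three lemmas, which are proved in the Appendices. The first is a change-of-measure bound of the kind used in [16] and [17], in a form that allows a random divergence.

**Lemma 1** *Let $M$ be a $\varphi$-sub-Gaussian matrix with $p$ columns.*

(i) *For each nonrandom unit vector $w$, $E\exp\{|M'w|^2/(8\varphi)\}\le2^{p/2}$.*

(ii) *Let $M$ and a finite random variable $D$ be measurable with respect to a $\sigma$-field $\mathcal F$. Let $W$ have conditional density $\pi$ given $\mathcal F$, and suppose that $\int\pi^2/\pi_0\le e^D$ for a nonrandom density $\pi_0$. Then for every Borel map $F$ and every $x>0$, with probability at least $1-e^{-x}$,*

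$$|M'F(W)|^2\le8\varphi\|F(W)\|^2(D+p+2x).$$

The chi-square divergence of a translate of $f$ from $f$ can be infinite even when $I<\infty$. The next lemma avoids this by comparing all translates with one smoothed density.

**Lemma 2** *Let $f$ be an absolutely continuous density with Fisher information $I<\infty$. For $a>0$, let $f_a$ be its convolution with $(2a)^{-1}e^{-|z|/a}$. Then for all real $u$,*

$$\int\frac{f(w-u)^2}{f_a(w)}\,dw\le1+2Ia^2e^{|u|/a}.$$

**Lemma 3** *Let $\beta$ be fixed, with support $\lambda_0$. Suppose that $\tilde X'\tilde X/n\to\Sigma>0$ and $\|Z-\tilde X\beta\|_n^2\to\sigma^2>0$ in probability, and that $\tilde X'(Z-\tilde X\beta)=O_P(\sqrt n)$. Then the minimizer of (2.3) equals $\lambda_0$ with probability tending to one.*

**Proof of Theorem 1** Fix a lattice point $b$, and put $d=\beta-b$ and $W=\varepsilon+Ud$. Then $e_b=F(W)$ for the nonrandom map $F(w)=\mathcal A(g_b+w)-g_b$. Given $U$, the density of $W$ is $\pi(w)=\prod_if(w_i-U_i'd)$.

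If $d\ne0$, take $a=\sqrt\varphi|d|$ and $\pi_0(w)=\prod_if_a(w_i)$. Lemma 2 gives

$$\int\frac{\pi^2}{\pi_0}\le\prod_i\big(1+2I\varphi|d|^2e^{|U_i|/\sqrt\varphi}\big)\le e^{D},\qquad D=2I\varphi m_n\,n|d|^2 .$$

If $d=0$, take $\pi_0=\pi$ and $D=0$.

Apply Lemma 1(ii) with $x$ replaced by $x_b=x+n|d|^2+p\log3$. Since $1/2+\log3<2$, the inequality in (2.1) fails at $b$ with probability at most $e^{-x_b}$. For every real $z$,

$$\sum_{k\in\mathbb Z}e^{-(k-z)^2}\le1+\sqrt{\pi}<3,$$

where $\pi$ now denotes the usual constant. Hence $\sum_be^{-x_b}\le e^{-x}$, which proves (2.1). The bound on $Em_n$ follows from $z\le2+z^2/8$ and Lemma 1(i) applied to the coordinate vectors.

**Proof of Theorem 2** The proof has three steps.

*Step 1* Put $\Delta=\hat H-H$, so that $\tilde X=U-\Delta$. Since $a_n=o_P(1)$, we have $\tilde X'\tilde X/n\to\Sigma$ in probability. As $\Delta$ and $U$ are functions of $X$,

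$$E(|\Delta'\varepsilon|^2\mid X)=\sigma^2na_n^2,\qquad E(|U'\varepsilon|^2\mid X)=\sigma^2\|U\|^2 .$$

Therefore $\beta^*=\beta+(\tilde X'\tilde X)^{-1}\tilde X'\varepsilon$ satisfies

$$\beta^*-\beta=(U'U)^{-1}U'\varepsilon+o_P(n^{-1/2})=O_P(n^{-1/2}). \tag{3.1}$$

Lemma 1(i) gives $\max_i|U_i|=O_P(\sqrt{\log n})$. The Lindeberg theorem, applied given $X$, then shows that $U'\varepsilon/\sqrt n$ converges in distribution to $N(0,\sigma^2\Sigma)$. It remains to prove $\hat\beta-\beta^*=o_P(n^{-1/2})$.

From $Y-Xb=g_b+U(\beta-b)+\varepsilon$ we obtain

$$Z_b-\tilde X\beta=\varepsilon+\Delta(\beta-b)-e_b, \tag{3.2}$$

and hence

$$\Psi(b)-\beta^*=(\tilde X'\tilde X)^{-1}\{\tilde X'\Delta(\beta-b)-U'e_b+\Delta'e_b\}.$$

Bound the middle term by Theorem 1 and the other two by the Cauchy–Schwarz inequality. This yields a single random variable $C_n=O_P(1)$ such that, for all $b\in n^{-1/2}\mathbb Z^p$,

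$$|\Psi(b)-\beta^*|\le C_n\big\{(a_n+\|e_b\|_n)|b-\beta|+\|e_b\|_n(a_n+n^{-1/2})\big\}. \tag{3.3}$$

In both versions of Assumption 3, every $b_t$ belongs to this lattice.

*Step 2* Suppose that version (a) holds. Put

$$\kappa=C_n(a_n+r_n)=o_P(1),\qquad \zeta=C_nr_n(a_n+n^{-1/2})=o_P(n^{-1/2}),$$

and $\tau=\zeta+|\beta^*-\beta|+\sqrt{p/n}=O_P(n^{-1/2})$. By (3.3),

$$|b_t-\beta|\le\kappa|b_{t-1}-\beta|+\tau,\qquad 1\le t<J.$$

On the event $\kappa\le e^{-1}$ this gives $|b_{J-1}-\beta|\le\kappa^{J-1}|\beta|+2\tau$, and also $\kappa^J\le1/n$. One more use of (3.3) gives

$$|\hat\beta-\beta^*|\le\kappa^J|\beta|+2\kappa\tau+\zeta=o_P(n^{-1/2}).$$

*Step 3* Suppose that version (b) holds. Define $\delta_t$ by the same formula for $0\le t\le J$. Then $\delta_t\asymp n^{-t/(2J)}$ and $\delta_J=n^{-1/2}$.

We show by induction on $t<J$ that, with probability tending to one, $b_t$ lies in a nonrandom set of boundedly many points within $O(\delta_t)$ of $\beta$. This is true for $b_0=0$. If it is true for $t$, a finite union bound gives $\|e_{b_t}\|_n=O_P(r_n)$. Then (3.3) gives

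$$|\Psi(b_t)-\beta^*|=o_P(n^{-1/(2J)}\delta_t)+o_P(n^{-1/2})=o_P(\delta_{t+1}). \tag{3.4}$$

If $t+1<J$, then also $|\beta^*-\beta|=o_P(\delta_{t+1})$. Thus $|b_{t+1}-\beta|\le\sqrt p\,\delta_{t+1}$ with probability tending to one. Only boundedly many points of $\delta_{t+1}\mathbb Z^p$ satisfy this inequality, which completes the induction. Taking $t=J-1$ in (3.4) finishes the proof.

**Proof of Theorem 3** The preceding proof gives $b_{J-1}=O_P(1)$ and $\|e_{b_{J-1}}\|_n=o_P(1)$. By (3.2), $\|Z-\tilde X\beta\|_n^2\to\sigma^2$ in probability. By (2.2),

$$\tilde X'(Z-\tilde X\beta)=\tilde X'\tilde X(\hat\beta-\beta)=U'\varepsilon+o_P(\sqrt n).$$

Lemma 3 now gives consistency. The coordinates in $\lambda_0$ of the last display give the limit law of $\hat\beta(\lambda_0)$. This proves (i).

For (ii) we use the following classical fact (cf. [19], Section VI.2). Suppose that $f$ has finite Fisher information, and let $u=u(n)\in R^n$ be nonrandom with $\|u\|=O(1)$ and $\max_i|u_i|\to0$. Then the law of $\varepsilon+u$ is contiguous to that of $\varepsilon$.

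Fix $K>0$, and let $b=b(n)$ be nonrandom with $|b-\beta|\le K/\sqrt n$. The vector $u=X(\beta-b)$ is independent of $\varepsilon$, and it satisfies $\|u\|=O_P(1)$ and $\max_i|u_i|=o_P(1)$. Conditioning on $X$ therefore shows that $P\{\mathcal A(g+\varepsilon)\in B_n\}\to0$ implies $P\{\mathcal A(Y-Xb)\in B_n\}\to0$. Furthermore,

$$P(\hat g\in B_n)\le P(|\hat b-\beta|>K/\sqrt n)+(2K+1)^p\max_bP\{\mathcal A(Y-Xb)\in B_n\},$$

where the maximum is over lattice points within $K/\sqrt n$ of $\beta$. By (i), $\hat b-\beta=O_P(n^{-1/2})$. Letting $n\to\infty$ and then $K\to\infty$ proves the first assertion.

Apply it to $B_n=\{w:|\,\|w-g\|_n^2/L_n-1|>c\}$ for each $c>0$. This gives $\|\hat g-g\|_n^2/L_n\to1$ in probability. Since $\|X\{\hat\beta(\hat\lambda)-\beta\}\|_n^2=O_P(1/n)=o_P(L_n)$, the second assertion follows.

**Proof of Theorem 4** Let $\mathcal F$ be generated by the data. Given $\mathcal F$, the vector $W_j=\hat\eta+s\xi_j$ has the normal density $\pi$ with mean $\hat\eta$ and independent coordinates of variance $s^2$. Let $\pi_0$ be the corresponding density with mean $\eta$. Direct integration gives

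$$\int\pi^2/\pi_0=\int\pi_0^2/\pi=e^D,\qquad D=\|\hat\eta-\eta\|^2/s^2. \tag{3.5}$$

Apply Lemma 1(ii) with $M=V$, $F(w)=\mathcal A(w)-\eta$, and $x+\log(2j^2)$ in place of $x$. Since $\sum_j(2j^2)^{-1}<1$, with probability at least $1-e^{-x}$,

$$|V'(\tilde\eta_j-\eta)|^2\le8\varphi\|\tilde\eta_j-\eta\|^2(D+3+2x+4\log j)\quad\text{for all }j .$$

We also have $\log j\le\Gamma(j)/s^2$ and

$$\|\tilde\eta_j-\eta\|^2\le2\Gamma(j)+2\|\hat\eta-\eta\|^2. \tag{3.6}$$

Assumption 4 gives $|R_j|\le|V'(\tilde\eta_j-\eta)|+L\|\tilde\eta_j-\eta\|^2$, and (i) follows.

By (i) and (3.6), parts (ii) and (iii) require only $\Gamma(j)=O_P(n\rho_n^2)$ for the chosen $j$. Write $\pi(B)$ and $\pi_0(B)$ for the probabilities of a set $B$ under the two densities. By (3.5) and the Cauchy–Schwarz inequality,

$$\pi_0(B)^2\le e^D\pi(B),\qquad \pi(B)^2\le e^D\pi_0(B). \tag{3.7}$$

For (ii), take $B=\{w:\|\mathcal A(w)-\eta\|_n\le\rho_n\}$. Assumption 5 and (3.7) give $\pi(B)\ge e^{-D}/4$. The first index $j^*$ with $W_{j^*}\in B$ is conditionally geometric, so $E(j^*\mid\mathcal F)\le4e^D$. Markov's inequality gives $\log j^*\le D+O_P(1)$. Consequently

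$$\Gamma(\hat\jmath)\le\Gamma(j^*)\le2n\rho_n^2+3\|\hat\eta-\eta\|^2+O_P(1)=O_P(n\rho_n^2).$$

In the first case of (iii), the second inequality in (3.7) yields

$$P\{\|\tilde\eta_1-\eta\|^2>n\rho_n^2+c(D+2x)\mid\mathcal F\}\le e^{-x}.$$

Since $D=O_P(n\rho_n^2)$, we get $\Gamma(1)=O_P(n\rho_n^2)$. In the second case, conditioning on $\hat\eta$ gives $P\{\Gamma(1)>n\rho_n^2\}\to0$.

**Proof of the Corollary** Write $u=(u_0,u_X')'$. For $1\le k\le p$ take

$$\psi_i(u)=(X_{ik}-u_{Xk})\{Y_i-u_0-(X_i-u_X)'\beta\}.$$

This is quadratic in $u$ with bounded Hessian, and $\psi_i(\eta_i)=U_{ik}\varepsilon_i$. At $\eta_i$ its derivative in $u_0$ is $-U_{ik}$, and its derivative in $u_{Xl}$ is $U_{ik}\beta_l-\varepsilon_i1(l=k)$. By the Cauchy–Schwarz inequality, $V$ is sub-Gaussian with a bounded constant. Theorem 4 therefore gives

$$\tilde X'(Z-\tilde X\beta)=U'\varepsilon+O_P(n\rho_n^2),\qquad \|\tilde X-U\|_n+\|Z-\tilde X\beta-\varepsilon\|_n=O_P(\rho_n).$$

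These relations imply the expansion, and Lemma 3 gives consistency.

**Proof of Theorem 5** (i) Put $\mu(y)=E(X_1\mid Y_1=y)$ and $\omega^2=E\mu(Y_1)^2=E\{X_1\mu(Y_1)\}$. Let $\chi$ be continuously differentiable with compact support and $E\chi(\varepsilon_1)^2>0$. As $\beta\to0$,

$$E\{X_1\chi(Y_1)\}=\tfrac12E\{\chi(\varepsilon_1+\beta)-\chi(\varepsilon_1-\beta)\}=\beta\{E\dot\chi(\varepsilon_1)+o(1)\}.$$

The left side equals $E\{\mu(Y_1)\chi(Y_1)\}$, so its square is at most $\omega^2\{E\chi(\varepsilon_1)^2+o(1)\}$. Hence

$$\liminf\frac{\omega^2}{\beta^2}\ge\sup_\chi\frac{\{E\dot\chi(\varepsilon_1)\}^2}{E\chi(\varepsilon_1)^2}.$$

By Theorem 4.2 in Chapter 4 of [20], this supremum is finite exactly when the law has an absolutely continuous density with finite Fisher information. Thus $\theta=\beta/\omega\to0$.

Let $\mathcal A_0(w)$ have coordinates $\beta\mu(w_i)/\omega^2$. Put $\mathcal A(w)=\mathcal A_0(w)$ if $\|\mathcal A_0(w)\|_n^2\le\theta$, and $\mathcal A(w)=0$ otherwise. Since $g_b=0$ for every $b$, we have $r_n\le\sqrt\theta$ and $a_n=0$. So Assumption 3 holds in version (a).

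Because $E\|\mathcal A_0(Y)\|_n^2=\theta^2$, we have $\mathcal A(Y)=\mathcal A_0(Y)$ with probability at least $1-\theta$. The variable $X'\mathcal A_0(Y)/n$ has mean $\beta$ and variance at most $\theta^2/n$. Therefore

$$\Psi(0)=X'\{Y-\mathcal A(Y)\}/n=X'\varepsilon/n+o_P(n^{-1/2}).$$

The event $\sqrt n|\Psi(0)|<1/2$ thus has positive limiting probability. On it, every $b_t$ is zero and $\hat\beta=\Psi(0)$.

(ii) Let $p=1$, and let $\Pi$ be the orthogonal projection that averages within consecutive blocks of length $\ell$. Its diagonal entries equal $1/\ell$. Let $\mathcal A$ apply $\Pi$ to each of the two components, and take $\hat\eta=(\Pi Y,\Pi X)$.

For $v\in R^n$, let $P_v$ be the model with $\beta=0$, $g=H=\Pi v$, and independent standard normal vectors $U$ and $\varepsilon$. Let $\bar P$ be the law of $(X,Y)$ obtained by mixing $P_v$ over a standard normal $v$. It is centered Gaussian, with $EX_i^2=1+1/\ell$ and $EX_iY_i=1/\ell$.

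The law $\bar P$ is itself a model (1.1), with

$$g=H=0,\qquad\beta=1/(\ell+1),\qquad U=X,\qquad\varepsilon=Y-\beta X,$$

and in it $EU_i\varepsilon_i=0$ for each $i$. In all these models, $(U,\varepsilon)$ is centered Gaussian with covariance of uniformly bounded operator norm. Hence both vectors are sub-Gaussian, $U'\varepsilon=O_P(\sqrt n)$, and $\|U\|_n^2$ and $\|\varepsilon\|_n^2$ tend to one in probability. Since $\Pi$ has rank $n/\ell$ and fixes both components of $\eta$, Assumption 5 holds with $\rho_n^2=(1+4s^2)/\ell$.

For any estimator $\check\beta$, consider the event $\{\check\beta\le1/(2\ell+2)\}$. If its probability under $\bar P$ is at least $1/2$, the assertion holds for $\bar P$. Otherwise its complement has probability at least $1/2$ under some $P_v$, and the assertion holds for that model.

## 4 Appendices

### Appendix A

**Proof of Lemma 1** Let $z$ be standard normal in $R^p$ and independent of $M$. For a unit vector $w$,

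$$E\exp\{|M'w|^2/(8\varphi)\}=E\exp\{w'Mz/(2\sqrt\varphi)\}\le E\exp(|z|^2/4)=2^{p/2}.$$

This is (i).

For (ii), let $G(w)=|M'F(w)|^2/\{8\varphi\|F(w)\|^2\}$, with $G(w)=0$ when $F(w)=0$. The Cauchy–Schwarz inequality gives

$$E\big[e^{\{G(W)-D\}/2}\mid\mathcal F\big]=e^{-D/2}\int e^{G/2}\pi\le\Big(\int e^G\pi_0\Big)^{1/2}.$$

Since $\pi_0$ is nonrandom, Jensen's inequality, Fubini's theorem and (i) bound the expectation of the right side by $2^{p/4}$. By Markov's inequality,

$$P\{G(W)>D+p+2x\}\le2^{p/4}e^{-p/2-x}\le e^{-x}.$$

### Appendix B

**Proof of Lemma 2** Let $k(z)=(2a)^{-1}e^{-|z|/a}$, let $K$ be its distribution function, and put $S(z)=1(z\ge u)-K(z)$. Since $\int|\dot f|\le\sqrt I$, the density $f$ is bounded. Integration by parts gives

$$f(w-u)-f_a(w)=\int\dot f(w-z)S(z)\,dz .$$

We have $\dot f=0$ almost everywhere on $\{f=0\}$. Hence the Cauchy–Schwarz inequality gives

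$$\{f(w-u)-f_a(w)\}^2\le f_a(w)\int\frac{\dot f(w-z)^2}{f(w-z)}\,\frac{S(z)^2}{k(z)}\,dz .$$

Dividing by $f_a(w)>0$ and integrating over $w$, we obtain

$$\int\frac{f(w-u)^2}{f_a(w)}\,dw-1\le I\int\frac{S^2}{k}.$$

The last integral is even in $u$, so assume $u\ge0$. Outside $[0,u]$ we have $S^2/k=(a/2)e^{-|z|/a}$, which contributes at most $a^2$. On $[0,u]$ we have $S^2/k\le2ae^{z/a}$, which contributes at most $2a^2(e^{u/a}-1)$. The total is at most $2a^2e^{u/a}$.

### Appendix C

**Proof of Lemma 3** Put $w=Z-\tilde X\beta$, and let $\tilde X_\lambda$ consist of the columns of $\tilde X$ indexed by $\lambda$. If $\lambda\supset\lambda_0$, then

$$n\hat\sigma^2(\lambda)=\|w\|^2-w'\tilde X_\lambda(\tilde X_\lambda'\tilde X_\lambda)^{-1}\tilde X_\lambda'w=\|w\|^2-O_P(1).$$

Hence $BIC(\lambda)-BIC(\lambda_0)=\{p(\lambda)-p(\lambda_0)\}\log n+O_P(1)$, which tends to infinity in probability unless $\lambda=\lambda_0$.

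If $\lambda\not\supset\lambda_0$, then $|b-\beta|$ is bounded away from zero over the vectors $b$ supported on $\lambda$. We have

$$\|Z-\tilde Xb\|^2=\|w\|^2-2(b-\beta)'\tilde X'w+(b-\beta)'\tilde X'\tilde X(b-\beta).$$

So there is a $c>0$ such that $\hat\sigma^2(\lambda)\ge\sigma^2+c$ with probability tending to one, whereas $\hat\sigma^2(\lambda_0)\to\sigma^2$ in probability. The difference of the criteria again tends to infinity. Since there are finitely many $\lambda$, the lemma follows.
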